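# An Adamyan–Arov–Krein Theorem in Total Variation and Near-Optimal Extraction of Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a black-box language model over a one-letter alphabet can be approximated in total variation by a small weighted finite automaton (WFA). In the spectral norm, the Adamyan–Arov–Krein (AAK) theorem says that WFAs approximate the Hankel matrix of the model as well as arbitrary low-rank matrices do. We prove a counterpart in total variation. Every matrix of rank $k$, with its error measured in the Wiener norm, is matched within a factor $1+\varepsilon$ by a WFA with $\widetilde O(k^3/\varepsilon^2)$ states, whatever the length of the strings. The proof is an algorithm. If all but $\delta$ of the mass lies on strings shorter than $L$, it finds such a WFA, up to an additive error $O(\delta)$, with $\operatorname{poly}(k,1/\varepsilon,\log(L/\delta))$ queries and operations. A similar number of queries, with more computation, gives a near-optimal WFA with only $k$ states. No assumption is made on the rank, the singular numbers or the poles of the model.

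## 1 Introduction

Weighted finite automata are often extracted from neural sequence models to obtain a cheaper and more readable substitute (Ayache et al., 2018; Weiss et al., 2019). In *approximate minimization*, the extracted automaton must compete with the best one of a given size. Lacroce, Panangaden and Rabusseau (2021) solved this problem asymptotically for black boxes over one letter. They measure the error in the spectral norm of the Hankel matrix, truncate the model at a length $L$, and apply the theory of Adamyan, Arov and Krein (1971).

Two questions remain. The first concerns the measure of error. A language model is a probability distribution, and the spectral norm can miss all of its mass: there are models arbitrarily close to the zero function in that norm (Appendix A). Total variation, or $\ell^1$ distance, controls the probability of every event. It is also the peak-to-peak gain used in control theory. However, AAK theory relies on Hilbert space geometry, and no longer gives an optimal approximation in this distance.

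The second question concerns cost. Truncation reads $L$ values and diagonalizes an $L\times L$ matrix. Yet $L$ can be exponential in the description length of the model, even when the model has a single state.

We address both questions by alternating an AAK step with a sparse $\ell^1$ regression on each dyadic range of lengths.

**Contributions**

- We prove an AAK theorem in total variation. Imposing the Hankel structure costs a factor $1+\varepsilon$ in error and a polynomial increase in rank, independent of the length (Theorem 3.1).
- We give a black-box algorithm attaining this bound with cost polylogarithmic in $L$ and $1/\delta$ (Theorem 3.2). In particular, it competes with the best $k$-state WFA. To our knowledge, no polynomial-time algorithm with a constant approximation factor and $\operatorname{poly}(k)$ states was known in $\ell^1$, even allowing time polynomial in $L$.
- We show that polylogarithmically many queries suffice for a factor $1+\varepsilon$ without any extra states (Theorem 4.3).
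- For the operator norm on $\ell^1$, we show that the Hankel constraint costs a factor at most $(2k+1)^2$, and that no fixed number of extra states brings it below $2k+1$ (Theorem 4.4).

## 2 Background

### 2.1 Notation

Sequences and matrices are real and indexed by $\mathbb N=\{0,1,\dots\}$. Intervals of indices contain only integers. Products of sequences are pointwise, and $*$ denotes convolution. We write $\|\mathbf M\|$ for the spectral norm and $\|\mathbf M\|_*$ for the sum of the singular numbers $\sigma_0\ge\sigma_1\ge\cdots$.

We use the standard pinching inequality. If sub-blocks $\mathbf M_1,\mathbf M_2,\dots$ of a bounded matrix $\mathbf M$ of rank $r$ have pairwise disjoint row sets and pairwise disjoint column sets, then

$$\sum_t\|\mathbf M_t\|_*\le\|\mathbf M\|_*\le r\|\mathbf M\|. \tag{1}$$

### 2.2 Hankel Matrices and WFAs

We identify a string over one letter with its length. A *language model* is a nonnegative sequence $f$ with $\|f\|_1=1$. Our results hold for signed sequences too.

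A WFA $\langle\boldsymbol\alpha,\mathbf A,\boldsymbol\beta\rangle$ with $k$ states computes $g(n)=\boldsymbol\alpha^\top\mathbf A^n\boldsymbol\beta$, where $\mathbf A\in\mathbb R^{k\times k}$. The *Hankel matrix* of $g$ is $\mathbf H_g(i,j)=g(i+j)$. Its rank, also called the rank of $g$, is the least number of states needed to compute $g$ (Carlyle and Paz, 1971; Fliess, 1974). Rank is subadditive under sums and submultiplicative under products.

Suppose that $\mathbf H_h$ is bounded and has rank $r$. Applying (1) to the entries of two adjacent diagonals, and then to those of one antidiagonal, gives

$$\|h\|_1\le2r\|\mathbf H_h\|,\qquad (n+1)|h(n)|\le r\|\mathbf H_h\|. \tag{2}$$

### 2.3 AAK Theory

If $f\in\ell^1$, then $\mathbf H_f$ is compact and $\|\mathbf H_f\|\le\|f\|_1$. We denote its singular numbers by $\sigma_k(f)$.

**Theorem 2.1 (Adamyan, Arov and Krein, 1971).** *For $f\in\ell^1$, there is a unique sequence $g$ of rank at most $k$ with $\|\mathbf H_f-\mathbf H_g\|=\sigma_k(f)$.*

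We call this sequence $\mathrm{AAK}_k(f)$. It is real by uniqueness and summable by (2). If $f$ is given by a WFA, a WFA for $\mathrm{AAK}_k(f)$ can be computed with polynomially many arithmetic operations and standard matrix decompositions (Glover, 1984; Balle et al., 2021).

## 3 Near-Optimal Approximate Minimization in Total Variation

### 3.1 Problem Formulation

The error of the best WFA with $k$ states is

$$d_k(f)=\inf\{\|f-g\|_1:\operatorname{rank}g\le k\}.$$

An AAK theorem compares this with the error of the best matrix of rank $k$, Hankel or not. We therefore need a matrix norm that equals $\|f\|_1$ on $\mathbf H_f$.

**Definition 3.1.** The *Wiener norm* of a matrix and the associated approximation numbers are

$$\|\mathbf M\|_W=\sum_{n\ge0}\max_{i+j=n}|\mathbf M(i,j)|,\qquad w_k(f)=\inf_{\operatorname{rank}\mathbf R\le k}\|\mathbf H_f-\mathbf R\|_W.$$

A matrix of rank $k$ predicts the probability of a string from $k$ features of a prefix and $k$ features of the remaining suffix. The Wiener norm charges each string for its worst split. The features are arbitrary and need not obey any transition rule.

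The spectral norm of a single antidiagonal is its largest absolute entry. Hence $\|\mathbf M\|\le\|\mathbf M\|_W$, and

$$\sigma_k(f)\le w_k(f)\le d_k(f).$$

The exact analogue of Theorem 2.1 would be $w_k=d_k$, which is false (Appendix A). Our main result is an approximate version. For $k\ge1$ and $0<\varepsilon\le1$, let

$$K(k,\varepsilon)=\left\lceil Ck^3\varepsilon^{-2}\log^3(2k/\varepsilon)\right\rceil,$$

where $C$ is a sufficiently large absolute constant.

**Theorem 3.1.** *For every $f\in\ell^1$,*

$$d_{K(k,\varepsilon)}(f)\le(1+\varepsilon)\,w_k(f).$$

*Without extra states, $\|f-\mathrm{AAK}_k(f)\|_1\le(8k+1)\,w_k(f)$.*

**Theorem 3.2.** *Let $\|f\|_1\le1$, $0<\delta\le1/2$ and $\sum_{n\ge L}|f(n)|\le\delta$. Given $k,\varepsilon,\delta,L$ and query access to $f$, Algorithm 1 uses $\operatorname{poly}(k,1/\varepsilon,\log(L/\delta))$ queries and operations. It returns a WFA with at most $K(k,\varepsilon)$ states whose function $\widehat g$ satisfies, with probability at least $9/10$,*

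$$\|f-\widehat g\|_1\le(1+\varepsilon)\,w_k(f)+7\delta\le(1+\varepsilon)\,d_k(f)+7\delta.$$

Both theorems are proved in Section 4.

### 3.2 Assumptions

A query returns $f(n)$ for a chosen $n$. We count queries, and not the internal work of the black box. Computation uses exact real arithmetic, with elementary functions and standard matrix decompositions available. We do not analyze bit complexity.

If a language model has mean length at most $\ell\geq 1$, Markov's inequality allows $L=\lceil\ell/\delta\rceil$. Replacing $f$ by $f\mathbf 1_{[0,L)}$ changes $f$, $w_k$ and $d_k$ by at most $\delta$. When describing and analyzing the algorithms, we therefore assume that **$f$ vanishes outside $[0,L)$**.

### 3.3 Localization of a Low-Rank Matrix

A *scale* is a number $N\in\{4,8,16,\dots\}$. Its lengths, prefixes and suffixes are

$$I_N=[N,8N),\qquad P_N=[N/4,N/2),\qquad S_N=[N/2,8N).$$

Given a matrix $\mathbf Q$, let $\mathbf Q_N$ be its sub-block on $P_N\times S_N$. Averaging over splits turns this block into a sequence:

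$$\rho_N(n)=\frac4N\sum_{i\in P_N}\mathbf Q(i,n-i),\qquad n\in I_N. \tag{3}$$

Every column index in this sum belongs to $S_N$.

Let $\mathcal P_N(A)$ be the convex hull of the sinusoids

$$n\mapsto\frac A{8N}\cos\left(\frac{2\pi\xi n}{8N}+\vartheta\right),\qquad \xi\in\mathbb Z,\ \vartheta\in\mathbb R.$$

This set contains $0$ and increases with $A$. We first show that the averages (3) lie in such sets, with a total budget independent of the number of scales.

**Lemma 3.3.** *Let $\mathbf Q$ be bounded and of finite rank. There are numbers $A_N\ge0$ with $\sum_NA_N\le128\|\mathbf Q\|_*$ such that $\rho_N$ agrees on $I_N$ with an element of $\mathcal P_N(A_N)$.*

*Proof.* Take a singular value decomposition $\mathbf Q_N=\sum_ls_l\mathbf x_l\mathbf y_l^\top$, and extend the singular vectors by zero to $\mathbb Z/8N\mathbb Z$. If $i\in P_N$, $j\in S_N$ and $n\in I_N$, then $i+j\equiv n \pmod{8N}$ forces $i+j=n$. Thus, with cyclic convolution,

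$$\rho_N=\frac4N\sum_ls_l\,\mathbf x_l*\mathbf y_l\quad\text{on }I_N.$$

By Parseval's identity and Cauchy–Schwarz, the convolution of two unit vectors has the form $\sum_\xi c_\xi\exp(2\pi\mathrm i\xi n/8N)$ with $\sum_\xi|c_\xi|\le1$. Taking real parts, we may choose $A_N=32\|\mathbf Q_N\|_*$.

Split the scales into four families according to $\log_2N$ modulo $4$. Within a family the row sets are disjoint, and so are the column sets. By (1), $\sum_N\|\mathbf Q_N\|_*\le4\|\mathbf Q\|_*$. ∎

The next lemma shows that few scales matter. It is the reason the number of states does not depend on $L$.

**Lemma 3.4.** *Let $\mathbf Q$ have rank at most $r\ge1$, with $\Delta=\|\mathbf Q\|_W<\infty$. Let $0<\eta<1$ and $b=\lceil2\log_2(64r^2/\eta)\rceil$. There is a set $\mathcal S^*$ of at most $rb^2$ scales such that*

$$\sum_{N\notin\mathcal S^*}\ \sum_{n\in I_N}|\rho_N(n)|\le7\eta\Delta.$$

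*Proof.* Define

$$\mu_N=\frac4N\sum_{(i,j)\in P_N\times S_N}|\mathbf Q(i,j)|,\qquad \Delta_N=\sum_{n\in[N/4,16N)}\max_{i+j=n}|\mathbf Q(i,j)|.$$

Then $\sum_{I_N}|\rho_N|\le\mu_N\le\Delta$ and $\sum_N\Delta_N\le6\Delta$.

We first attach two test vectors to each scale. By Auerbach's lemma, the row space of $\mathbf Q_N$, with the $\ell^1$ norm, has a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals, by Hahn–Banach, to at most $r$ vectors in $[-1,1]^{S_N}$. The $\ell^1$ norm of a row is at most the sum of its absolute inner products with these vectors. Summing over rows, we find one such vector $\mathbf y_N$ and signs $\mathbf x_N\in\{\pm1\}^{P_N}$ with

$$\mathbf x_N^\top\mathbf Q_N\mathbf y_N\ge\frac{N\mu_N}{4r}.$$

Extend the test vectors by zero and set

$$\mathbf Y(N,N')=\frac{\mathbf x_N^\top\mathbf Q\,\mathbf y_{N'}}{\sqrt{NN'}}.$$

This matrix has rank at most $r$. Write $N_-$ and $N_+$ for the smaller and larger of $N,N'$. On $P_N\times S_{N'}$ we have $i+j\in[N_+/4,16N_+)$, and each antidiagonal has at most $8N_-$ entries. Therefore

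$$\mathbf Y(N,N)\ge\frac{\mu_N}{4r},\qquad |\mathbf Y(N,N')|\le8\sqrt{N_-/N_+}\;\Delta_{N_+}. \tag{4}$$

For $l\ge1$, put $t=2^{-l}\Delta$, and let $\mathcal C_l$ consist of the scales with $t<\mu_N\le2t$ and $\mu_N\ge\eta\Delta_N$. We claim that $|\mathcal C_l|\le rb$. Otherwise, $\mathcal C_l$ contains $r+1$ scales whose consecutive ratios are at least $2^b$. By (4), the corresponding submatrix of $\mathbf Y$ has diagonal entries larger than $t/(4r)$, while its other entries have absolute value at most

$$8\cdot2^{-b/2}\cdot\frac{2t}\eta\le\frac t{4r^2}.$$

It is strictly diagonally dominant, so it has rank $r+1$, a contradiction.

Take $\mathcal S^*=\mathcal C_1\cup\dots\cup\mathcal C_b$. The scales with $\mu_N<\eta\Delta_N$ contribute at most $6\eta\Delta$ to $\sum_N\mu_N$. The classes with $l>b$ contribute at most $2rb2^{-b}\Delta\le\eta\Delta$, since $b\le2^{b/2}$. ∎

### 3.4 Algorithm

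The algorithm maintains a WFA $g$ with at most $k$ states. The procedure `Refine` corrects $g$ in $\ell^1$ by adding states, and the AAK step removes them again.

> **Algorithm 1:** `TVmethod`
>
> **input:** a black box $f$ and parameters $k,\varepsilon,\delta,L$
>
> **output:** a WFA with at most $K(k,\varepsilon)$ states
>
> 1. Let $g\leftarrow0$.
> 2. Repeat $\lceil\log_2(1/\delta)\rceil$ times: $g\leftarrow\mathrm{AAK}_k(\texttt{Refine}(g,1/4))$.
> 3. Return $\texttt{Refine}(g,\varepsilon/8)$.

We now describe $\texttt{Refine}(g,\tau)$ for $0<\tau\le1$. Set

$$e=f-g,\qquad \eta=\frac\tau{3200k},\qquad J=2kb^2,$$

with $b$ as in Lemma 3.4 for $r=2k$. One value of $e$ costs one query and a matrix power, computed by repeated squaring. We only use scales $N\le N_{\max}$, where $N_{\max}$ is the least scale that is at least $L/\delta$.

**Building the Windows.** We need a partition of unity computed by small WFAs. Let $m$ be the least integer with $0.84^m\le\eta$, and let

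$$B(x)=\sum_{j=m+1}^{2m+1}\binom{2m+1}jx^j(1-x)^{2m+1-j}.$$

This majority polynomial increases from $0$ to $1$ on the unit interval and satisfies $B(1-x)=1-B(x)$. For $0\le x\le0.3$, we have $B(x)\le x(4x(1-x))^m\le\eta x$. Hence $u_N(n)=B(2^{-n/N})$ satisfies

$$u_N(n)\le\eta2^{-n/N}\quad(n\ge2N),\qquad 1-u_N(n)\le\eta n/N\quad(n\le N/2). \tag{5}$$

Define the windows $\chi_N=u_{4N}-u_{2N}\ge0$, and let

$$U=u_8+\sum_N\chi_N=u_{4N_{\max}}\le1.$$

Each $\chi_N$ is a linear combination of at most $4m+2$ decaying exponentials. Summing (5) over $n$ gives the first bound below. Telescoping separately over $8N\le n$ and over $N>n$ gives the second:

$$\sum_{n\notin I_N}\chi_N(n)\le8\eta N,\qquad \sum_{N:\,n\notin I_N}\chi_N(n)\le2\eta. \tag{6}$$

**Fitting One Scale.** The *gain* of a correction $p$ at scale $N$ is

$$G_N(p)=\sum_{n\in I_N}\chi_N(n)\bigl(|e(n)|-|e(n)-p(n)|\bigr).$$

Each term is bounded in absolute value by $|p(n)|$. The gain can therefore be estimated by sampling, even if $e$ has spikes that no sample finds. The following lemma adapts the sparse regression method of Gopalan, Kalai and Klivans (2008). It is proved in Appendix B.

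**Lemma 3.5.** *Given $N$ and $A>0$, we can compute a sum $p\in\mathcal P_N(A)$ of at most $T=\lceil8/\eta^2\rceil$ sinusoids, and a number $\widehat G$, such that with probability at least $1-\gamma$,*

$$G_N(p)\ge\max_{\mathcal P_N(A)}G_N-3\eta A,\qquad|\widehat G-G_N(p)|\le\eta A.$$

*This takes $\operatorname{poly}(1/\eta,\log N,\log(1/\gamma))$ operations and evaluations of $e$.*

**Selecting the Scales.** At every scale, run Lemma 3.5 for each $A=2^t\delta/J\le2^{13}k$, with $t\in\mathbb N$. Give the resulting candidate the score $\widehat G-2\eta A$. When the call succeeds,

$$\max_{\mathcal P_N(A)}G_N-6\eta A\le\text{score}\le G_N(p)-\eta A. \tag{7}$$

Also include the candidate $p=0$, with $A=0$ and score $0$. Let $p_N$ be the candidate with the highest score at scale $N$, and call that score $z_N\ge0$. Let $\mathcal S$ consist of the $J$ scales with the largest $z_N$, or all scales if there are fewer.

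**Assembling the WFA.** The procedure returns

$$g'=Ug+u_8\,e\,\mathbf 1_{[0,16)}+\sum_{N\in\mathcal S}\chi_Np_N. \tag{8}$$

This sequence is summable. Direct sums and Kronecker products give a WFA for it whose number of states is at most

$$k(2m+1)+16+2TJ(4m+2)=O\bigl(k^3\tau^{-2}\log^3(2k/\tau)\bigr). \tag{9}$$

## 4 Error and Convergence

We first convert spectral closeness into the bounds required by Lemmas 3.3 and 3.4.

**Lemma 4.1.** *Let $f,g\in\ell^1$, and let $g$ and $\mathbf R$ have rank at most $k$. Put $s=\|\mathbf H_f-\mathbf H_g\|$, $c=\|\mathbf H_f-\mathbf R\|_W$ and $\mathbf Q=\mathbf R-\mathbf H_g$. Then*

$$\|\mathbf Q\|_*\le2k(s+c),\qquad\|f-g\|_1\le c+4k(s+c),\qquad\|\mathbf Q\|_W\le6k(s+c).$$

*Proof.* The matrix $\mathbf Q$ has rank at most $2k$ and spectral norm at most $s+c$, which gives the first bound. Since $\mathbf H_{f-g}-\mathbf Q=\mathbf H_f-\mathbf R$, inequality (1) gives

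$$\|f-g\|_1\le c+\sum_n|\mathbf Q(\lfloor n/2\rfloor,\lceil n/2\rceil)|\le c+2\|\mathbf Q\|_*.$$

Finally, $\|\mathbf Q\|_W\le c+\|f-g\|_1$. ∎

The central estimate says that one refinement reaches the error $w_k(f)$, up to a small fraction of $w_k(f)$ and of the current spectral error.

**Theorem 4.2.** *Let $g$ have rank at most $k$, with $s=\|\mathbf H_f-\mathbf H_g\|\le12$. If all calls to Lemma 3.5 succeed, then $g'=\texttt{Refine}(g,\tau)$ satisfies*

$$\|f-g'\|_1\le w_k(f)+\tau\bigl(s+w_k(f)\bigr)+2\delta.$$

*Proof.* Write $E=\sum_N\|\chi_Ne\|_1$. By (8),

$$f-g'=(1-U)f+u_8\,e\,\mathbf 1_{[16,\infty)}+\sum_{N\notin\mathcal S}\chi_Ne+\sum_{N\in\mathcal S}\chi_N(e-p_N).$$

By (5), the first two terms have norms at most $\delta$ and $\eta\|e\|_1$. If $p_N$ was obtained with budget $A$, then $|p_N|\le A/(8N)$ everywhere. Equations (6) and (7) give

$$\|\chi_N(e-p_N)\|_1\le\|\chi_Ne\|_1-G_N(p_N)+\eta A\le\|\chi_Ne\|_1-z_N.$$

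Consequently,

$$\|f-g'\|_1\le\delta+\eta\|e\|_1+E-\sum_{N\in\mathcal S}z_N. \tag{10}$$

It remains to bound the scores from below. Take any $\mathbf R$ of rank at most $k$ with $c=\|\mathbf H_f-\mathbf R\|_W\le2$. Apply Lemmas 3.3 and 3.4 to $\mathbf Q=\mathbf R-\mathbf H_g$, and discard the scales above $N_{\max}$. By Lemma 4.1,

$$\sum_NA_N\le256k(s+c)<2^{12}k.$$

For each $N$, the algorithm therefore tries a budget between $A_N$ and $2A_N+\delta/J$. Since $|\mathcal S^*|\le J$, the choice of $\mathcal S$ and (7) imply

$$\sum_{N\in\mathcal S}z_N\ge\sum_{N\in\mathcal S^*}z_N\ge\sum_{N\in\mathcal S^*}G_N(\rho_N)-12\eta\sum_NA_N-\delta. \tag{11}$$

Let $\omega(n)=\max_{i+j=n}|f(n)-\mathbf R(i,j)|$, so that $\|\omega\|_1=c$. Every entry averaged in (3) is within $\omega(n)$ of $e(n)$. Thus $|e-\rho_N|\le\omega$ on $I_N$. Using $\sum_N\chi_N\le1$ and (6), we obtain

$$\sum_NG_N(\rho_N)\ge E-2\eta\|e\|_1-c.$$

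Also $G_N(\rho_N)\le\sum_{I_N}|\rho_N|$, so Lemma 3.4 yields

$$\sum_{N\in\mathcal S^*}G_N(\rho_N)\ge E-2\eta\|e\|_1-c-7\eta\|\mathbf Q\|_W. \tag{12}$$

Combining (10)–(12) and applying Lemma 4.1,

$$\begin{aligned}
\|f-g'\|_1&\le c+2\delta+3\eta\|e\|_1+7\eta\|\mathbf Q\|_W+12\eta\sum_NA_N\\
&\le c+2\delta+(15+42+3072)\,\eta k(s+c)\\
&\le c+2\delta+\tau(s+c).
\end{aligned}$$

The algorithm and its success event do not depend on $\mathbf R$. We may therefore let $c$ tend to $w_k(f)\le1$. ∎

*Proof of Theorem 3.2.* The algorithm makes $\operatorname{poly}(k,1/\varepsilon,\log(L/\delta))$ calls to Lemma 3.5. Choose $\gamma$ so that all succeed with probability at least $9/10$. The bounds on size and cost follow from that lemma, (9) and Section 2.3.

Write $w=w_k(f)$, and let $s_t$ be the spectral error of $g$ after $t$ rounds. Then $s_0\le1$. Suppose that $s_t\le12$. The next refinement has error

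$$D=\|f-g'\|_1\le w+\tfrac14(s_t+w)+2\delta.$$

Since $\sigma_k(g')\le\sigma_k(f)+D\le w+D$, Theorem 2.1 gives

$$s_{t+1}\le D+\sigma_k(g')\le\tfrac12s_t+\tfrac72w+4\delta.$$

By induction, $s_t\le7w+8\delta+2^{-t}\le12$ in every round. At the end of the loop,

$$\|\mathbf H_f-\mathbf H_g\|\le7w+9\delta. \tag{13}$$

By Theorem 4.2, the last refinement has error at most $(1+\varepsilon)w+4\delta$. Undoing the truncation of Section 3.2 adds at most $3\delta$. ∎

*Proof of Theorem 3.1.* By homogeneity, assume $\|f\|_1\le1$. For every $\delta\le1/2$ there is a suitable $L$, so Theorem 3.2 gives $d_{K(k,\varepsilon)}(f)\le(1+\varepsilon)w_k(f)+7\delta$. The number of states depends on neither $L$ nor $\delta$, and we let $\delta\to0$. The second claim follows from Lemma 4.1 with $s=\sigma_k(f)\le w_k(f)$. ∎

When the size constraint is strict, we can replace the last refinement by a search. This keeps the number of queries small, although the running time is no longer polylogarithmic.

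**Theorem 4.3.** *Under the assumptions of Theorem 3.2, $\operatorname{poly}(k,1/\varepsilon,\log(L/\delta))$ queries suffice to find a WFA with $k$ states whose function $q$ satisfies, with probability at least $4/5$,*

$$\|f-q\|_1\le(1+\varepsilon)\,d_k(f)+O(\delta).$$

*The number of operations is $(kL/\delta)^{O(k^2)}\operatorname{poly}(1/\varepsilon)$.*

The operator norm on $\ell^1$ also takes the value $\|f\|_1$ on $\mathbf H_f$. Its approximation numbers measure how close the residuals $f_i=f(i+\cdot)$ are to a common subspace of $\ell^1$:

$$a_k(f)=\inf_{\dim V\le k}\ \sup_i\ \operatorname{dist}_{\ell^1}(f_i,V)\le w_k(f).$$

These numbers also control $d_k$, but they cannot replace $w_k$ in Theorem 3.1.

**Theorem 4.4.** *For every $f\in\ell^1$,*

$$a_k(f)\le d_k(f)\le(2k+1)^2a_k(f).$$

*For any fixed $k$ and $K$, and any $\lambda<2k+1$, some language model satisfies $d_K(f)>\lambda\,a_k(f)$.*

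The last claim is proved in Appendix A. The rest of Theorem 4.4, and Theorem 4.3, are proved in Appendix B.

## 5 Related Work

Balle, Panangaden and Precup (2019) bound the $\ell^2$ error of truncating a WFA in canonical form. Balle et al. (2021) obtain optimal spectral approximations of one-letter WFAs, and Lacroce et al. (2021) extend this to black boxes. Lacroce et al. (2022) propose a framework for larger alphabets. Passing from $\ell^2$ to $\ell^1$ loses a factor that depends on the poles, even for rational functions (Auxemery et al., 2026).

In control theory, Glover, Curtain and Partington (1988) bound the $L^1$ error of reduced models in terms of Hankel singular numbers. The first inequality in (2) is the discrete form of their trace-norm bound. It already implies that the AAK approximation is within a factor $O(k)$ of $d_k$, and Lemma 4.1 applies the same idea to unstructured matrices. Dyadic decompositions of trace-class Hankel operators are classical (Peller, 2003) and underlie atomic-norm system identification (Shah et al., 2012). Lemma 3.3 is an elementary relative of these decompositions. The use of Borsuk's theorem on Blaschke products in Theorem 4.4 follows Fisher and Micchelli (1980).

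The closest algorithmic work is that of Gopalan, Kalai and Klivans (2008). They solve $\ell^1$ regression over a Fourier $\ell^1$ ball on the Boolean cube by finding large Fourier coefficients of a gradient. Their error is additive, and their cost is polynomial in its inverse. Here, alternation with AAK steps gives relative error and polylogarithmic dependence on $1/\delta$, while Lemma 3.4 removes the length from the number of states.

Chen, Kane, Price and Song (2016) recover sums of undamped sinusoids without a frequency gap, within a constant factor in $L^2$. Chen and De (2020) treat Fourier-sparse functions with randomly placed outliers. Theorem 3.2 allows damping, repeated poles and arbitrary summable noise.

## 6 Conclusion

Over one letter, the principle behind AAK theory holds approximately in total variation. A low-rank approximation of the Hankel matrix in the Wiener norm can be matched by a WFA of polynomially larger size and almost the same error. That WFA can be extracted from a black box at a cost polylogarithmic in the length of its strings.

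We do not know whether $O_\varepsilon(k)$ states suffice in Theorem 3.1, or what the best constant in Theorem 4.4 is. As with spectral extraction, the output may take negative values, although replacing them by zero cannot increase its distance to a language model. The arguments use the additive structure of lengths and do not cover larger alphabets.

## A Examples

**The exact identity fails.** Let $f=(\tfrac12,\tfrac12,0,\dots)$. The matrix $\mathbf R=\tfrac12\mathbf v\mathbf v^\top$ with $\mathbf v=(1,\tfrac12,0,\dots)^\top$ gives $w_1(f)\le3/8$.

A summable sequence of rank one has the form $g(n)=\tfrac x2\lambda^n$ with $|\lambda|<1$. If $x\le0$ or $\lambda\le0$, its error is at least $1/2$. Otherwise,

$$2\|f-g\|_1=|1-x|+|1-x\lambda|+\frac{x\lambda^2}{1-\lambda}.$$

This is piecewise linear in $x$. At $x=0$ and $x=1/\lambda$ it is at least $2$. At $x=1$, its minimum over $\lambda$ is $2\sqrt2-2$. Hence $d_1(f)=\sqrt2-1>w_1(f)$.

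**Zipf's law.** Let $f(n)=1/((n+1)h_L)$ for $n<L$, and $f(n)=0$ otherwise, where $h_L=\sum_{j=1}^L1/j$. Hilbert's inequality gives $\|\mathbf H_f\|\le\pi/h_L$. The spectral error of the zero automaton therefore tends to zero as $L\to\infty$.

In contrast, $d_K(f)\to1$ for every fixed $K$. Indeed, let $g$ have rank at most $K$ and $\|f-g\|_1\le1$, so that $\|g\|_1\le2$. Apply Lemma 3.4 to $\mathbf H_g$, for which $\rho_N=g$ on $I_N$. Outside $[0,4)$ and at most $Kb^2$ intervals $I_N$, the sequence $g$ has $\ell^1$ norm at most $14\eta$. On those intervals $f$ has mass $O(Kb^2/h_L)$. Thus $d_K(f)\ge1-14\eta-o(1)$ for every $\eta$.

Since $f$ is nonincreasing,

$$\|f_i-f\mathbf 1_{[i,\infty)}\|_1=2\sum_{i\le n<2i}f(n)\le2/h_L.$$

The distance between two tails $f\mathbf 1_{[i,\infty)}$ is the difference of their masses. Choose $k$ tails with masses within $1/h_L$ of $2l/(2k+1)$, for $l=1,\dots,k$. Their span shows that $a_k(f)\le1/(2k+1)+3/h_L$. This proves the last claim of Theorem 4.4.

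## B Proofs

### Fitting One Scale (Lemma 3.5)

Put $M=8N$ and $\kappa=\eta A/M$. Consider the convex function

$$\Lambda(p)=\sum_{n\in I_N}\chi_N(n)\sqrt{(p(n)-e(n))^2+\kappa^2}.$$

It exceeds $\sum_{I_N}\chi_N|p-e|$ by an amount between $0$ and $\eta A$. Its gradient $\varphi$, extended by zero to $\mathbb Z/M\mathbb Z$, satisfies $|\varphi|\le1$. Each value of $\varphi$ needs one value of $e$.

We first find a generating sinusoid $q$ of $\mathcal P_N(A)$ that minimizes $\langle\varphi,q\rangle$ up to $\eta A$. Write

$$\widehat\varphi(\xi)=\frac1M\sum_n\varphi(n)\exp(-2\pi\mathrm i\xi n/M).$$

The minimum is $-A\max_\xi|\widehat\varphi(\xi)|$. We locate the large coefficients as in Kushilevitz and Mansour (1993) and Mansour (1995). For $2^l\le M$,

$$\sum_{\xi\equiv a\ (\mathrm{mod}\ 2^l)}|\widehat\varphi(\xi)|^2=\mathbb E_{x,y}\left[\varphi(x)\,\varphi(x+yM/2^l)\exp(-2\pi\mathrm iay/2^l)\right],$$

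where $x$ and $y$ are uniform modulo $M$ and $2^l$, respectively. By Hoeffding's inequality, sampling estimates this quantity within $\eta^2/16$ at the stated cost.

Starting from $l=0$, split each surviving residue class in two, and keep the classes whose estimate is at least $3\eta^2/16$. By Parseval's identity, at most $8/\eta^2$ classes survive at each level. Every $\xi$ with $|\widehat\varphi(\xi)|\ge\eta/2$ survives to the end. Estimate the surviving coefficients, and $\widehat\varphi(0)$, within $\eta/4$. The frequency with the largest estimated modulus, taken with the opposite phase, gives the required $q$.

Now run the method of Frank and Wolfe (1956). Start from $p_0=0$, let $q_t$ be the sinusoid obtained from the gradient at $p_t$, and set

$$p_{t+1}=(1-\lambda_t)p_t+\lambda_tq_t,\qquad\lambda_t=\frac2{t+2}.$$

Each summand of $\Lambda$ has second derivative at most $1/\kappa$, and $|q_t-p_t|\le2A/M$. By Taylor's formula and convexity, the quantity $D_t=\Lambda(p_t)-\min_{\mathcal P_N(A)}\Lambda-\eta A$ satisfies

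$$D_{t+1}\le(1-\lambda_t)D_t+2\lambda_t^2A/\eta.$$

Induction gives $D_t\le8A/(\eta(t+2))$ for $t\ge1$. Thus $p_T$ minimizes $\Lambda$ within $2\eta A$, and maximizes $G_N$ within $3\eta A$.

Finally, $G_N(p_T)$ has at most $M$ terms, each of absolute value at most $A/M$. Uniform sampling estimates it within $\eta A$. We use fresh samples for every estimate and conclude with a union bound. ∎

### Keeping the Number of States (Theorem 4.3)

Write $d=d_k(f)\le1$. By (13) and Lemma 4.1, the loop of Algorithm 1 produces, with probability at least $9/10$, a sequence $g$ of rank at most $k$ with

$$\|f-g\|_1\le33kd+36k\delta.$$

We next build a finite set of candidates. Take $q_0$ of rank at most $k$ with $\|f-q_0\|_1\le d+\delta$. Its residuals span a subspace of $\ell^2$ on which the shift is a contraction. An orthonormal basis gives a WFA for $q_0$ with $\|\boldsymbol\alpha\|\le1$, $\|\mathbf A\|\le1$ and $\|\boldsymbol\beta\|=\|q_0\|_2\le5/2$.

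Replace $\mathbf A$ by $(1-\delta/L)\mathbf A$. This changes the sequence by $O(\delta)$ in $\ell^1$ on $[0,L)$, and cannot increase the error elsewhere. For matrices of norm at most $1-\delta/(2L)$,

$$\sum_n\|\mathbf A^n-\mathbf B^n\|\le(2L/\delta)^2\|\mathbf A-\mathbf B\|.$$

We may therefore round all weights to a grid of mesh $(\delta/kL)^{O(1)}$. Let $\mathcal N$ consist of the functions of all $k$-state WFAs on this grid with $\|\boldsymbol\alpha\|,\|\boldsymbol\beta\|\le3$ and $\|\mathbf A\|\le1-\delta/(2L)$. It has $(kL/\delta)^{O(k^2)}$ elements and contains some $q^*$ with $\|f-q^*\|_1\le d+O(\delta)$.

Up to a term independent of $q$, the error $\|f-q\|_1$ equals

$$\sum_{n<L}\bigl(|f(n)-q(n)|-|f(n)-g(n)|\bigr)+\sum_{n\ge L}|q(n)|.$$

For $q\in\mathcal N$, the last sum can be computed within $\delta$ in time $\operatorname{poly}(k,L/\delta)$, without queries. By (2), the $n$-th term of the first sum has absolute value at most $2k\|q-g\|_1/(n+1)$.

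Let $\zeta=\varepsilon/(100k)$, and sample lengths $n<L$ with probability proportional to $1/(n+1)$. By Hoeffding's inequality and a union bound,

$$O\bigl(k^2\zeta^{-2}\log^2(2L)\log|\mathcal N|\bigr)$$

queries estimate the displayed expression within $\zeta\|q-g\|_1+\delta$, simultaneously for all $q\in\mathcal N$, with probability at least $9/10$. The candidate $q$ with the smallest estimate then satisfies

$$(1-\zeta)\|f-q\|_1\le(1+\zeta)\|f-q^*\|_1+2\zeta\|f-g\|_1+2\delta.$$

Substituting the bounds for $q^*$ and $g$ gives $\|f-q\|_1\le(1+\varepsilon)d+O(\delta)$. ∎

### The Operator Norm (Theorem 4.4)

We already know that $a_k\le w_k\le d_k$. For the upper bound, fix $a>a_k(f)$. Choose a subspace $V$ of dimension at most $k$ and vectors $v_i\in V$ with $\|f_i-v_i\|_1\le a$. Since $\|f_i\|_1\to0$, we may take $v_i=0$ for all large $i$.

We identify analytic functions on the unit disc with their sequences of Taylor coefficients. Let $\mathbf x$ be a unit vector in $\mathbb R^{k+1}$. The Carathéodory–Fejér theorem states that, among bounded analytic functions whose first $k+1$ coefficients are $\mathbf x$, exactly one has minimal supremum norm. It is a positive multiple of a Blaschke product $\theta_{\mathbf x}$ of degree at most $k$, where unimodular constant factors are allowed.

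By uniqueness, $\theta_{\mathbf x}$ has real coefficients and $\theta_{-\mathbf x}=-\theta_{\mathbf x}$. The minimal supremum norm is a norm in $\mathbf x$, hence continuous. Montel's theorem and uniqueness then show that each coefficient of $\theta_{\mathbf x}$ is continuous in $\mathbf x$.

The map $\mathbf x\mapsto\sum_i\theta_{\mathbf x}(i)v_i$ is thus a continuous odd map from the $k$-sphere to $V$. By the Borsuk–Ulam theorem it has a zero. For the corresponding $\theta$, the sequence $y=\sum_i\theta(i)f_i$ satisfies

$$\|y\|_1=\Bigl\|\sum_i\theta(i)(f_i-v_i)\Bigr\|_1\le a\|\theta\|_1.$$

Convolution with $\theta$ is an isometry $T_\theta$ of $\ell^2$, and $y=T_\theta^*f$. Hence $g=f-\theta*y$ is orthogonal to the range of $T_\theta$. The orthogonal complement of this range is invariant under the backward shift and has dimension $\deg\theta\le k$. It follows that $g$ has rank at most $k$, and

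$$\|f-g\|_1\le\|\theta\|_1\|y\|_1\le a\|\theta\|_1^2.$$

The sequence $n\mapsto\theta(n+1)$ lies in the same orthogonal complement, so it also has rank at most $k$. Its Hankel matrix is a sub-block of multiplication by $\theta$ on $L^2$ of the circle, and so has norm at most one. By (2), $\|\theta\|_1\le2k+1$. Letting $a$ decrease to $a_k(f)$ completes the proof. ∎
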